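# Heavy-Traffic Delay Distributions under Adaptive Optimization in Multiclass M/GI/1 Queues with Bernoulli Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive priority policy of Bhattacharya, Georgiadis and Tsoucas minimizes a separable convex function of the average delays in Klimov's model. We study the delays of individual jobs when its priorities are recomputed at every service completion, letting first the time tend to infinity and then the load tend to one. Service times have finite second moments, the costs are smooth, increasing and strictly convex, and the optimum is interior. Under a positivity condition, which always holds without feedback, the scaled queue lengths and delays converge in distribution to an explicit function of two quantities: the current workload and the smallest of its backward time averages. Without that condition, we show that the limiting queue lengths depend on the current workload alone, and have the least possible variability, if and only if the marginal costs have equal elasticities at the optimum. The explicit formula can fail with feedback: in a four-node tandem line, the limiting queue lengths are not determined even by the entire workload path.

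**Keywords:** Stochastic Scheduling, Adaptive Control, Heavy Traffic, State Space Collapse.

## 1 Introduction

One server attends the nodes $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Jobs enter from outside in independent Poisson streams and are served in order of arrival within each node. Service times are independent, with a law that depends on the node. A job leaving node $i$ joins node $j$ with probability $p_{ij}$, and otherwise departs. A policy is admissible if it is nonidling and nonpreemptive and uses only the observed past.

Bhattacharya, Georgiadis and Tsoucas [2] showed how to minimize a separable convex function of the long-run average delays in this model. Their policy evaluates the marginal costs at the running average delays and passes them to Klimov's algorithm [9]. It is optimal for a wide range of update schedules. They suggest that frequent updates keep the variance of the delays under control, but their theorem concerns averages only. This leads to the following question.

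**Problem (D)** If priorities are updated at every service completion, what is the long-run distribution of the delays near full load, and when is its variability as small as the optimal averages allow?

Assume smooth, increasing, strictly convex costs with an interior optimum. The answer is then governed by the elasticities of the marginal costs.

- Under a positivity condition (E), we obtain the limit distribution explicitly (Theorem 1). A node is empty on the heavy-traffic scale whenever some backward average of the workload is below a threshold belonging to that node. The other nodes share the workload affinely.
- For every routing matrix, the limit has minimal variability exactly when the elasticities are equal. Otherwise it has an atom at zero and does not collapse onto a function of the current workload (Theorem 2).
- A natural index of variability equals $2N-1$ when updates occur once per busy period. Updating at every service reduces it to $1$ for equal elasticities, but can leave it of order $N$ for unequal ones (Proposition 1).
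- With feedback, the policy can sustain oscillations that invalidate the explicit formula (Theorem 3).

We do not identify the limit in general when (E) fails. All variances refer to limit laws, since under our assumptions those at a fixed load may be infinite.

The closest earlier work is [2], its predecessor [3], and that of Li and Neely [10]. The last two update once per busy period, and Li and Neely note that this may increase variance. Dovrolis, Stiliadis and Ramanathan [8] observed poor short-term behavior in simulations of a related scheduler driven by average delays. We know of no distributional limit theorem for these policies.

The familiar heavy-traffic limits for multiclass queues make the queue lengths a function of the current workload. Examples are feedback queues [12], generalized $c\mu$ rules [11], [13] and discriminatory processor sharing [14]. Polling systems [6] and serve-the-shortest-queue [1] are known exceptions, for different reasons. Here the additional state variable is a one-sided version of the minimal function of harmonic analysis [7], applied to the workload.

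Several ideas in the proofs are borrowed. We study fluid limits on short windows, following Bramson [4], and use the myopic optimality of Klimov's rule in fluid models [5]. The energy estimate is a dissipativity argument in the sense of Willems [17]. Passing from weak to strong convergence by strict convexity is a device of Visintin [15].

The results are stated in §2. Theorems 1 and 2 are proved in §3, and Proposition 1 and Theorem 3 in §4. Two technical lemmas are left to the Appendix.

Regarding notation, $C$ is a positive constant that may change from line to line. Juxtaposed vectors are multiplied coordinatewise, $x\cdot y:=\sum_ix_iy_i$, and $\mathbf 1_j$ is the $j$th unit vector. "Uniformly integrable" is abbreviated to u.i.

## 2 The heavy-traffic limit

### 2.1 Preliminaries

The routing matrix $P$ and the service laws, with means $\beta_i$, are fixed. The arrival rates are $(1-\varepsilon)\lambda_i$. We assume the following.

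**(C.1)** $p_{ii}=0$, the matrix $I-P$ is invertible, $\alpha:=(I-P^T)^{-1}\lambda$ is positive, and $\alpha\cdot\beta=1$.

**(C.2)** Service times are positive and have finite second moments.

**(C.3)** Each $\phi_i$ is convex and $C^2$ on $\mathbf R$, with $\phi_i'>0$ and $\phi_i''>0$ on $(0,\infty)$.

Thus the load is $1-\varepsilon$ and the throughputs are $\alpha^\varepsilon:=(1-\varepsilon)\alpha$. For $S\subseteq\mathcal N$ let $a^S:=(I-P_{SS})^{-1}\beta_S$, extended by zero outside $S$, and put $a:=a^{\mathcal N}$. Then $\beta_i\le a_i^S\le a_i$ for $i\in S$, and

$$((I-P)a^S)_j=\beta_j\quad(j\in S),\qquad ((I-P)a^S)_j\le0\quad(j\notin S).\tag1$$

Let $\bar w$ be half the sum over $i$ of $\lambda_i$ times the second moment of the total service needed by a job starting at $i$.

**(C.4)** The minimizer $\theta$ of $\sum_i\phi_i(x_i)$ over $\Delta:=\{x\ge0:\sum_ia_i\alpha_ix_i=\bar w\}$ has positive coordinates.

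Conditions (C.3) and (C.4) hold for all costs $c_i|x|^{q_i}$ with $c_i>0$ and $q_i\ge2$.

Delays are of order $1/\varepsilon$, so an average delay $x$ at node $i$ costs $\phi_i(\varepsilon x)$. The system starts empty. Let $\eta_i(t)$ be the queue length at node $i$, and let $A_i(t)$ be one plus its number of service completions. Let $R_i(k)$ be the sojourn time there of the $k$th job to enter. Up to a common factor, the indices of [2] are

$$\xi_i(t):=\frac{t}{A_i(t)}\,\phi_i'\left(\frac{\varepsilon}{A_i(t)}\int_0^t\eta_i\right).\tag2$$

Call an ordering $i_1,\dots,i_N$, highest priority first, a *Klimov order* for $c\in\mathbf R^N$ if

$$c=\sum_{k=1}^N\nu_ka^{S_k},\qquad S_k:=\{i_1,\dots,i_k\},\qquad \nu_1,\dots,\nu_{N-1}\ge0.\tag3$$

Every output of Klimov's algorithm has this property [2, §3.3]. It is preserved when $c$ is multiplied by a positive number or shifted by a multiple of $a$. Policy $\pi$ applies the algorithm to $\xi(t)$ at every service completion. Policy $\pi^b$ does so only at the ends of busy periods.

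**Lemma 1** ([2, Lemma 1 and Theorem 1]) *Fix $\varepsilon$.*

*(a) There are constants $F^\varepsilon(S)\ge0$ such that the time average of $a^S\cdot\eta$ converges a.s. to $F^\varepsilon(S)$ under any admissible policy that gives priority to $S$.*

*(b) Under $\pi$ and $\pi^b$, the vector $(A_i(t)^{-1}\int_0^t\eta_i)_i$ converges a.s. to the minimizer of $\sum_i\phi_i(\varepsilon x_i)$ over*

$$\mathcal A^\varepsilon:=\{x:\ a^S\cdot(\alpha^\varepsilon x)\ge F^\varepsilon(S)\text{ for all }S,\text{ with equality for }S=\mathcal N\}.$$

In [2], part (a) is stated for delays, and part (b) for the cost along ends of busy periods. The form above follows from Little's identity, strict convexity, and the law of large numbers for busy cycles.

Define the work shares, the elasticities and the normalized queue lengths by

$$\gamma_i:=\frac{a_i\alpha_i\theta_i}{\bar w},\qquad e_i:=\frac{\theta_i\phi_i''(\theta_i)}{\phi_i'(\theta_i)},\qquad y_i(t):=\frac{\varepsilon\eta_i(t)}{\alpha_i\theta_i}.\tag4$$

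Set $q_i:=1+e_i$, $\gamma(S):=\sum_{i\in S}\gamma_i$ and $\Gamma(S):=\sum_{i\in S}\gamma_i/e_i$. Note that $\gamma(\mathcal N)=1$.

### 2.2 Main results

Let $\{W(u)\}_{u\in\mathbf R}$ be a stationary reflected Brownian motion with drift $-1/\bar w$ and variance $2/\bar w$. It is reversible and ergodic, and $W(0)$ is exponential with mean one. Its smallest backward average is

$$W_*:=\inf_{h>0}\frac1h\int_{-h}^0W(u)\,du.\tag5$$

We have $W_*\le\min\{W(0),1\}$, and the law of $(W(0),W_*)$ does not depend on $\bar w$. Give node $k$ the threshold

$$w_k:=\sum_i\gamma_i\left(1-\frac{e_k}{e_i}\right)^+\in[0,1),\tag6$$

which vanishes exactly when $e_k$ is maximal. Finally, set

$$\mathcal S:=\{k:w_k\le W_*\},\qquad z:=\frac{W(0)-\gamma(\mathcal S)}{\Gamma(\mathcal S)},\qquad \Psi_i:=1_{\{i\in\mathcal S\}}\left(1+\frac z{e_i}\right).\tag7$$

**Condition (E)** For every $s\ne0$ with $\sum_i\alpha_i\beta_is_i=0$,

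$$\mathcal D(s):=\sum_ia_iq_is_i\Big(\alpha_is_i-\sum_j\alpha_jp_{ji}s_j\Big)>0.$$

This holds for $N=2$, since then $s_1s_2<0$. It also holds if $e_j\le e_i$ whenever $p_{ij}>0$. Indeed, $2s_is_j\le s_i^2+s_j^2$ then gives

$$2\mathcal D(s)\ge\sum_i\alpha_is_i^2\Big(a_iq_i-\sum_jp_{ij}a_jq_j\Big)\ge\sum_i\alpha_iq_i\beta_is_i^2.$$

In particular, (E) holds without feedback, and it holds for every $P$ when the elasticities are equal.

**Theorem 1** *Assume (C.1)–(C.4) and (E). Under $\pi$, for bounded continuous $f:\mathbf R^N\to\mathbf R$ and $f_1:\mathbf R\to\mathbf R$, and for $i\in\mathcal N$,*

$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}E\left|\frac1T\int_0^Tf(y(t))\,dt-Ef(\Psi)\right|=0,$$

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}E\left|\frac1n\sum_{k=1}^nf_1(\varepsilon R_i(k))-Ef_1(\theta_i\Psi_i)\right|=0.$$

The next results do not assume (E). Let $V(t)$ be the unfinished work, including future visits, and let $U$ be uniform on $[0,T]$ and independent of the system. A *limit law* is a weak limit of the law of $(\varepsilon V(U)/\bar w,\,y(U))$, taken first along a sequence $T\to\infty$ and then along a sequence $\varepsilon\to0$. Write $(W(0),y^\circ)$ for a vector with such a law.

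We shall see that $\gamma\cdot y^\circ=W(0)$ under every admissible policy, and that $Ey_i^\circ=1$ under $\pi$ and $\pi^b$. For any admissible policy with these means,

$$\mathcal I:=\sum_i\gamma_i\operatorname{Var}(y_i^\circ)=1+\sum_i\gamma_iE\,(y_i^\circ-W(0))^2\ge1.\tag8$$

The index $\mathcal I$ is the work-weighted squared coefficient of variation.

**Theorem 2** *Assume (C.1)–(C.4), and take any limit law under $\pi$.*

*(a) It can be realized together with the process $W$ so that $E[y^\circ\mid W]=\Psi$. In particular, $\mathcal P(y_i^\circ=0)\ge1-\exp(-w_i)$.*

*(b) The following are equivalent:*

1. *$e_1=\dots=e_N$;*
2. *$\mathcal I=1$;*
3. *$y^\circ$ is a function of $W(0)$;*
4. *each $y_i^\circ$ is exponentially distributed.*

*When they hold, $y_i^\circ=W(0)$ for all $i$.*

**Proposition 1** *Assume (C.1)–(C.4).*

*(a) Under $\pi^b$, every limit law has $\mathcal I=2N-1$.*

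*(b) Under $\pi$, if $\gamma_i=1/N$ and $e_i=2^i$, every limit law has $\mathcal I\ge N/6-1$.*

The parameters in (b) arise from identical nodes without feedback and suitably weighted power costs.

**Theorem 3** *There is a four-node tandem line with deterministic service times and power costs, satisfying (C.1)–(C.4), for which no limit law of $y(U)$ under $\pi$ is the law of $\Psi$. Consequently, in Theorem 2(a), $y^\circ$ is not a function of the path $W$.*

## 3 Proof of Theorems 1 and 2

### 3.1 Preliminaries

We first describe the plan. The policy acts on a vector of accumulated debts, which moves on two time scales. Over times of order $\varepsilon^{-2}$, the workload fluctuates and the debts decide which nodes hold it. This determines local time averages of $y$. Over times of order $\varepsilon^{-1}$, the workload is frozen, but the queues might still oscillate about those averages. Condition (E) excludes such oscillations.

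By a diagonal argument it suffices to let $\varepsilon\to0$ along a sequence, with $T=T_\varepsilon$ as large as we please. We take $T_\varepsilon\ge\varepsilon^{-4}$, and larger than further thresholds as they arise. We pass to subsequences and Skorokhod representations without comment.

Shifting $U$ by $O(\varepsilon^{-2})$ changes its law by $o(1)$ in total variation. Hence all limits of processes viewed from time $U$ are jointly stationary, or have stationary increments in the case of cumulative quantities. We often use two facts: a finite stationary process cannot tend to infinity, and a monotone one is constant.

Put $W^\varepsilon(u):=\varepsilon V(U+u/\varepsilon^2)/\bar w$, with $V=0$ at negative times.

**Lemma 2** *Under any admissible policy, $W^\varepsilon\Rightarrow W$ and $E|\gamma\cdot y(U)-W^\varepsilon(0)|\to0$. The variables $W^\varepsilon(0)$ and $y(U)$ are u.i., and the residual service time at $U$ has bounded mean.*

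**Proof** Attach to each job its route and service times. Then $V$ is the workload of an ordinary $M/GI/1$ queue, whatever the policy. Its stationary version satisfies the classical heavy-traffic limit theorem [16] and has mean $(1-\varepsilon)\bar w/\varepsilon$. Since $V$ is regenerative and is stochastically smaller than that version, the assertions about $W^\varepsilon$ follow.

A service of length $x$ contributes $x^2/2$ to the time integral of the residual service time. So (C.2) bounds the mean residual at $U$, uniformly in $T$. Given the observed past, the waiting jobs have independent remaining requirements with means $a_i$ and bounded variances. Therefore

$$E|V(U)-a\cdot\eta(U)|\le C+C\,(E|\eta(U)|)^{1/2}.$$

This gives first $E|\eta(U)|\le C/\varepsilon$, and then a bound $C\varepsilon^{-1/2}$ on the left side. Finally, $\gamma\cdot y=\varepsilon\,a\cdot\eta/\bar w$. □

A *fluid limit* $(x,\bar A)$ is a weak limit of $\varepsilon\eta(U+u/\varepsilon)$ and $\varepsilon[A(U+u/\varepsilon)-A(U)]$, $u\ge0$. Write $\bar y_i:=x_i/(\alpha_i\theta_i)$ and $s_i:=\bar A_i'/\alpha_i-1$. Say that $S$ *has priority* on an interval if, for small $\varepsilon$, no service outside $S$ begins in that interval while $S$ holds a job.

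**Lemma 3** *Under any admissible policy, fluid limits exist and are Lipschitz. The quantity $a\cdot x$ is constant, and a.e.*

$$x'=-(I-P^T)(\alpha s),\qquad\sum_i\alpha_i\beta_is_i=0.\tag9$$

*For $\emptyset\ne S\subsetneq\mathcal N$ we have $d_S:=1-\lambda\cdot a^S>0$ and $(a^S\cdot x)'\ge-d_S$. Equality holds on intervals where $S$ has priority and $a^S\cdot x>0$.*

**Proof** The residual service at $U$ is negligible. Later arrivals, service times and routings obey the functional law of large numbers. This gives tightness and

$$x'=\lambda-(I-P^T)\bar A',\qquad\beta\cdot\bar A'\le1,$$

with equality in the second relation where $x\ne0$. Thus $(a\cdot x)'=1-\beta\cdot\bar A'$ vanishes a.e. where $a\cdot x>0$. It also vanishes a.e. on the zero set of $a\cdot x$. This proves (9).

By (1), $\lambda\cdot a^S=\alpha\cdot(I-P)a^S\le\sum_{j\in S}\alpha_j\beta_j<1$, and

$$(a^S\cdot x)'\ge\lambda\cdot a^S-\sum_{j\in S}\beta_j\bar A_j'\ge-d_S.$$

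Both of the last inequalities are equalities when only $S$ is served. □

A proper subset that keeps priority forever therefore empties in finite time. By stationarity, it is empty at all times.

Apply this to static priorities and use Lemma 2. We get $\varepsilon F^\varepsilon(S)\to0$ for $S\ne\mathcal N$, and $\varepsilon F^\varepsilon(\mathcal N)\to\bar w$. Hence $\varepsilon\mathcal A^\varepsilon\to\Delta$, and the minimizer $\theta^\varepsilon$ of $\sum_i\phi_i$ over $\varepsilon\mathcal A^\varepsilon$ tends to $\theta$. By (C.4), no inequality constraint is active for small $\varepsilon$. So $\phi_i'(\theta_i^\varepsilon)=\mu^\varepsilon a_i\alpha_i^\varepsilon$ for some $\mu^\varepsilon>0$.

Define the *debts* $Z_i$ and the associated processes by

$$Z_i(t):=t\left(\frac{\xi_i(t)}{\mu^\varepsilon a_i}-1\right),\qquad m:=\min_iZ_i,\qquad\zeta_i:=Z_i-m,\qquad Y_i(t):=\int_0^ty_i.$$

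A Klimov order for $\xi$ is also one for $aZ$ and for $a\zeta$.

**Lemma 4** *Under $\pi$ or $\pi^b$ there are $\delta_\varepsilon\to0$, times $t_\varepsilon$, and events $\Omega_\varepsilon$ of probability at least $1-\varepsilon$ on which the following hold. For $t\ge t_\varepsilon$, we have $|Z_i(t)|\le\varepsilon t$ and $|Y_i(t)/t-1|\le\delta_\varepsilon$. The increments over any interval in $[t_\varepsilon,\infty)$ satisfy*

$$\left|\Delta Z_i-e_i\Delta Y_i-\Delta t+\frac{q_i}{\alpha_i}\Delta A_i\right|\le\delta_\varepsilon(\Delta Y_i+\Delta t+\Delta A_i).\tag{10}$$

**Proof** By (2),

$$Z_i=\frac{t^2}{\mu^\varepsilon a_iA_i}\,\phi_i'\left(\frac{\alpha_i\theta_iY_i}{A_i}\right)-t.$$

This is a $C^1$ function of $(Y_i,t,A_i)$, homogeneous of degree one. By Lemma 1, $(Y_i,t,A_i)/t$ converges a.s. to $(\alpha_i^\varepsilon\theta_i^\varepsilon/(\alpha_i\theta_i),\,1,\,\alpha_i^\varepsilon)$. At that point the function vanishes, and its gradient tends to $(e_i,1,-q_i/\alpha_i)$ as $\varepsilon\to0$. Integrate the gradient along the path, interpolating across the jumps of $A_i$. □

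Together with Lemma 2, this gives $Ey_i(U)\to1$.

From now on the policy is $\pi$. We take $\varepsilon T_\varepsilon\ge t_\varepsilon$. Quantities involving $Z$ are set to zero outside $\Omega_\varepsilon\cap\{U>t_\varepsilon+\varepsilon^{-3}\}$, an event whose probability tends to one. Increments of $A_i$ are dominated by those of a renewal process. So (10) and Lemma 2 show that the scaled increments of $Z$ and $m$ used below are u.i.

### 3.2 The fast time scale

Adjoin to the fluid limit the limits $\bar\zeta(u)$ of $\varepsilon\zeta(U+u/\varepsilon)$ and $\bar m(u)$ of $\varepsilon[m(U+u/\varepsilon)-m(U)]$. We let $\bar\zeta$ take values in the compact space $[0,\infty]^N$, so no tightness of the debts is needed. By (10), the set $H:=\{i:\bar\zeta_i=\infty\}$ does not depend on time. Also $\min_i\bar\zeta_i=0$, and

$$\bar\zeta_i'=e_i(\bar y_i-1)-q_is_i-\bar m',\qquad i\notin H.\tag{11}$$

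We need the following continuity property, a version of [2, Lemma 8] that allows infinite coordinates. It is proved in Appendix A.

**Lemma 5** *Let $\zeta\in[0,\infty]^N$ have minimum zero, and let $H$ be the set of its infinite coordinates. There is a chain, possibly empty, of sets $H\subsetneq S\subsetneq\mathcal N$ with weights $\nu_S>0$ such that*

$$a_i\zeta_i=\sum_S\nu_Sa_i^S,\qquad i\notin H.$$

*If $\tilde\zeta$ is finite, has minimum zero and is close enough to $\zeta$, then $H$ and the sets of this chain are initial segments of every Klimov order for $a\tilde\zeta$.*

**Lemma 6** *(a) In every fluid limit, $x_i\equiv0$ for $i\in H$.*

*(b) Under (E), $s=0$ a.e., $x$ is constant, and $e_i(\bar y_i-1)=\bar m(1)$ for $i\notin H$.*

**Proof** By Lemma 5, $H$ has priority forever. This gives (a).

For (b), put $c_i:=a_i\bar\zeta_i$ for $i\notin H$ and $c_i:=0$ for $i\in H$. We claim that for a.e. $u$ and all $h>0$,

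$$c(u)\cdot x'(u)\le c(u)\cdot\frac{x(u+h)-x(u)}h.\tag{12}$$

By (a) and Lemma 5, it suffices to check this with $c(u)$ replaced by $a^S$, for each $S$ in the chain of $\bar\zeta(u)$. Such a set has priority near $u$. If $a^S\cdot x(u)>0$, the left side is $-d_S$, and Lemma 3 applies. If $a^S\cdot x(u)=0$, the left side is zero and the right side is nonnegative. This proves (12).

Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$. Multiply (12) by $\psi$ and integrate. For small $h$ this gives

$$\int x'(u)\cdot\frac1h\int_0^h\big[(\psi c)(u-t)-(\psi c)(u)\big]\,dt\,du\ge0.$$

Divide by $h$ and let $h\to0$. Since $\psi c$ is Lipschitz, dominated convergence yields

$$\int x'\cdot(\psi c)'\le0.\tag{13}$$

Now set $\Phi:=\frac12\sum_ia_i\alpha_i\theta_ie_i(\bar y_i-1)^2$. From (9), (11), part (a) and $a\cdot x'=0$,

$$c'\cdot x'=\sum_ia_i\big[e_i(\bar y_i-1)-q_is_i\big]x_i'=\Phi'+\mathcal D(s).$$

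Thus (13) says that the energy $\mathcal E:=\Phi-c\cdot x'$ satisfies $\mathcal E'\le-\mathcal D(s)$ in the sense of distributions. By (E) and (9), the stationary process $\int_u^{u+1}\mathcal E$ is nonincreasing. It is therefore constant, and $s=0$ a.e.

It follows that $x$ is constant. For $i\notin H$, (11) now reads

$$\bar\zeta_i(u)+\bar m(u)=\bar\zeta_i(0)+e_i(\bar y_i-1)u.$$

The differences $\bar\zeta_i-\bar\zeta_j$ are affine and stationary, so these slopes coincide. Taking the minimum over $i\notin H$ identifies the common slope as $\bar m(1)$. □

### 3.3 The slow time scale

For $u\in\mathbf R$, take the increments of $Y$, $Z$ and $m$ from $U$ to $U+u/\varepsilon^2$ and multiply them by $\varepsilon^2$. Call the results $\hat Y^\varepsilon$, $\hat Z^\varepsilon$ and $\hat m^\varepsilon$. Put $\hat\zeta^\varepsilon(u):=\varepsilon^2\zeta(U+u/\varepsilon^2)$, again with values in $[0,\infty]^N$.

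By Lemma 2, the nondecreasing processes $\hat Y_i^\varepsilon$ are tight. Their limits are absolutely continuous, and the derivatives $\hat y_i\ge0$ satisfy $\gamma\cdot\hat y=W$. Since $\varepsilon^2\eta\to0$, flow balance and the law of large numbers give $\varepsilon^2\Delta A_i\to\alpha_iu$. Hence (10) yields joint limits $\hat Z,\hat m,\hat\zeta$.

By Lemma 6(a) and uniform integrability, $E[y_i(U)\min\{1,\varepsilon^2\zeta_i(U)\}]\to0$. Integrating over shifts of $U$ and passing to the limit gives $\int\min\{1,\hat\zeta_i\}\,d\hat Y_i=0$. Altogether, a.e.,

$$\hat Z_i'=e_i(\hat y_i-1),\qquad\gamma\cdot\hat y=W,\qquad\hat y_i=0\ \text{ where }\hat\zeta_i>0.\tag{14}$$

Moreover $\min_i\hat\zeta_i=0$ and $\hat\zeta_i(u)=\hat\zeta_i(0)+\hat Z_i(u)-\hat m(u)$. None of this uses (E).

Let $W_*(u)$, $\mathcal S(u)$, $z(u)$ and $\Psi(u)$ denote the quantities in (5) and (7) computed from the path $W(u+\cdot)$.

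**Lemma 7** *Almost surely, $\hat y(u)=\Psi(u)$ and $\hat m'(u)=z(u)$ for a.e. $u$.*

**Proof** *Step 1: the debts are finite.* Averaging $m(t+\varepsilon^{-2})-m(t)$ over $t$ leaves two boundary integrals. The bound $|m(t)|\le\varepsilon t$ then gives $|E\hat m^\varepsilon(1)|\le4\varepsilon$. So $\hat m$ has stationary integrable increments of mean zero.

The nonempty random set $S:=\{i:\hat\zeta_i<\infty\}$ does not depend on time. By (14),

$$\sum_{i\in S}\frac{\gamma_i}{e_i}\hat Z_i(u)=\int_0^uW-\gamma(S)u.$$

For $i\in S$, stationarity gives $(\hat Z_i(u)-\hat m(u))/u\to0$ in probability as $u\to\infty$. The ergodic theorem for $W$ therefore gives

$$\frac{\hat m(u)}u\to\frac{1-\gamma(S)}{\Gamma(S)}\ge0\quad\text{in probability.}$$

The left side is u.i. along the integers and has mean zero. Hence $S=\mathcal N$ a.s., and $\hat Z_i(u)/u\to0$ in probability for every $i$.

*Step 2: if $e_j\le e_k$, then $\hat\zeta_j\ge\hat\zeta_k$.* Where $\hat\zeta_k>\hat\zeta_j$ we have $\hat y_k=0$, so

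$$(\hat\zeta_k-\hat\zeta_j)'=-e_k-e_j(\hat y_j-1)\le0.$$

Thus $(\hat\zeta_k-\hat\zeta_j)^+$ is nonincreasing and stationary, hence constant. If it were positive, then $\hat Z_k(u)=-e_ku$, contrary to Step 1. In particular, $\hat\zeta_k\equiv0$ when $e_k$ is maximal.

*Step 3: a reflection formula.* Suppose $e_k$ is not maximal, and put

$$G_k:=\sum_{i:\,e_i>e_k}\frac{\gamma_i}{e_i}(\hat\zeta_k-\hat\zeta_i).$$

By Step 2, $G_k\ge0$, and $G_k>0$ exactly when $\hat\zeta_k>0$.

Where $G_k>0$, every $j$ with $e_j\le e_k$ has $\hat y_j=0$. So (14) gives

$$G_k'=\sum_{i:\,e_i>e_k}\frac{\gamma_i}{e_i}\big[-e_k-e_i(\hat y_i-1)\big]=w_k-W.$$

Almost everywhere on $\{G_k=0\}$, we have $G_k'=0$, and $\hat Z_i'=\hat Z_k'\ge-e_k$ whenever $e_i>e_k$. There $\hat y_i\ge1-e_k/e_i$ for all such $i$, and hence $W\ge w_k$. Consequently $G_k'\ge w_k-W$ a.e., with equality where $G_k>0$.

The process $G_k$ has a zero before any given time. Otherwise, since $w_k<1$, it would tend to infinity in the remote past. It follows that

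$$G_k(u)=\sup_{t\le u}\int_t^u(w_k-W).$$

So $\hat\zeta_k(u)>0$ if and only if $W_*(u)<w_k$. This equivalence is trivial when $e_k$ is maximal. Thus $\{k:\hat\zeta_k(u)=0\}=\mathcal S(u)$.

*Step 4.* For a.e. $u$ we now have $\hat y_i=0$ outside $\mathcal S(u)$, and $e_i(\hat y_i-1)=\hat m'$ on $\mathcal S(u)$. The equation $\gamma\cdot\hat y=W$ gives $\hat m'=z(u)$, and then $\hat y=\Psi(u)$. □

### 3.4 Combining the two scales

Set $z^\varepsilon(t):=\varepsilon[m(t+1/\varepsilon)-m(t)]$, and let $(W,y^\circ,z^\circ)$ be a joint limit of $(W^\varepsilon,y(U),z^\varepsilon(U))$. In the notation of §3.2, $y^\circ=\bar y(0)$ and $z^\circ=\bar m(1)$.

**Lemma 8** *$E[y^\circ\mid W]=\Psi$ and $E[z^\circ\mid W]=z$.*

**Proof** Let $F$ be a bounded continuous functional of a path. Shifting $U$ gives

$$E[F(W^\varepsilon)\hat Y^\varepsilon(h)]=\int_0^hE[F(W^\varepsilon(\cdot-u))\,y(U)]\,du+o(1).$$

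Pass to the limit, using uniform integrability, Lemma 7 and the stationarity of $W$. We obtain

$$\int_0^hE[F(W(\cdot-u))\Psi]\,du=\int_0^hE[F(W(\cdot-u))y^\circ]\,du.$$

Dividing by $h$ and letting $h\to0$ proves the first identity. The second follows in the same way, because $\int_0^hz^\varepsilon(U+u/\varepsilon^2)\,du-\hat m^\varepsilon(h)$ is $O(\varepsilon)$ in $L^1$. □

**Proof of Theorem 1** Consider the strictly convex function $Q(y):=\sum_i\gamma_ie_iy_i(y_i-1)$. Lemma 6 gives $Q(y^\circ)=W(0)z^\circ$, and (7) gives $Q(\Psi)=W(0)z$. All these variables are integrable, since $0\le y_i^\circ\le W(0)/\gamma_i$. By Lemma 8,

$$\sum_i\gamma_ie_i\operatorname{Var}(y_i^\circ\mid W)=E[Q(y^\circ)\mid W]-Q(\Psi)=0.$$

Hence $y^\circ=\Psi$, and $(W^\varepsilon,y(U))\Rightarrow(W,\Psi)$.

Given $\delta>0$, choose a bounded continuous functional $F$, depending on a bounded time window, with $E|f(\Psi)-F(W)|<\delta$. Then $\limsup E|f(y(U))-F(W^\varepsilon)|\le\delta$. For fixed $\varepsilon$, the time average of $F$ along the scaled regenerative process $V$ converges a.s. to its stationary mean. That mean tends to $EF(W)$ as $\varepsilon\to0$. Since $\delta$ is arbitrary, the first assertion follows.

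For the second, Lemma 6(b) shows that in the fluid limit node $i$ has constant content $x_i$, with input and output rates $\alpha_i$. Service is in order of arrival. So the scaled delays of all jobs entering during $(U,U+1/\varepsilon]$ converge uniformly to $x_i/\alpha_i=\theta_i\bar y_i$. The scaled number of these jobs is u.i., and therefore

$$E\Big|\,\varepsilon\sum_{k\text{ entering in }(U,\,U+1/\varepsilon]}f_1(\varepsilon R_i(k))-\alpha_if_1(\theta_iy_i(U))\Big|\to0.$$

Average over $U$ with $T=n/\alpha_i^\varepsilon$. The number of entries by time $T$ is $n+o(n)$, so the first assertion gives the second. □

**Proof of Theorem 2** The identity in (a) is Lemma 8. On $\{W(0)<w_i\}$ we have $W_*<w_i$, so $\Psi_i=0$ and therefore $y_i^\circ=0$. This gives the bound on the atom.

If the elasticities are equal, then (E) holds and (7) reduces to $\Psi_i=W(0)$. The preceding proof then gives $y_i^\circ=W(0)$, and with it statements 2–4. Statement 2 implies statement 3 by (8).

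Finally, suppose the elasticities are unequal, so that $w_k>0$ for some $k$. The atom at zero rules out statement 4. By reversibility, $\{W_*<w_k\}$ has positive conditional probability given any value of $W(0)$, and $y_k^\circ=0$ on this event. If $y_k^\circ$ were a function of $W(0)$, it would vanish a.s. This contradicts $Ey_k^\circ=1$ and rules out statement 3. □

## 4 Two limitations of adaptive updating

### 4.1 Proof of Proposition 1

(a) Let $J$ be the node of lowest priority at time $U$. In a fluid limit with $a\cdot x>0$ the busy period never ends, so $\mathcal N\setminus\{J\}$ keeps priority forever. Hence $y^\circ=W(0)\mathbf 1_J/\gamma_J$.

The order used in a busy cycle is fixed before the cycle starts, and the path of $V$ in that cycle is independent of the past. Summing over cycles shows that $J$ and $V(U)$ become independent as $T\to\infty$. Now $Ey_i^\circ=1$ forces $\mathcal P(J=i)=\gamma_i$. Thus $\operatorname{Var}(y_i^\circ)=2/\gamma_i-1$ and $\mathcal I=2N-1$.

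(b) Let $k$ be the node of least elasticity in $\mathcal S$. Then $w_k=\gamma(\mathcal S)-e_k\Gamma(\mathcal S)$ and $e_k\Gamma(\mathcal S)\le2/N$, so

$$\Psi_k=\frac{W(0)-w_k}{e_k\Gamma(\mathcal S)}\ge\frac N2\,(W(0)-1)^+.$$

Theorem 2(a) and Jensen's inequality give

$$\mathcal I+1\ge\sum_i\gamma_iE\Psi_i^2\ge\frac N4\cdot2\exp(-1)>\frac N6.\qquad\square$$

### 4.2 Proof of Theorem 3

We construct a line whose linearized dynamics have an undamped mode, and show that the arrivals excite it.

*The network.* Take $\lambda=\mathbf 1_1$ and $p_{12}=p_{23}=p_{34}=1$. Let $q_1=2$ and $q_2=q_3=q_4=q$, and put $v_i:=1/q_i$ and $\sigma:=2\sqrt{-1}$. Define complex numbers by

$$\omega_0:=0,\qquad(1+\sigma)\omega_k:=\omega_{k-1}+v_k,\quad k=1,\dots,4.$$

As $q\to\infty$, $2\omega_k\to(1+\sigma)^{-k}$. The argument of $1+\sigma$ lies strictly between $60^\circ$ and $90^\circ$, so the origin is interior to the convex hull of these four limits. Fix $q$ large enough that the same holds for $\omega_1,\dots,\omega_4$. Then there is $\beta>0$ with $\sum_k\beta_k=1$ and $\beta\cdot\omega=0$.

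Use the $\beta_k$ as deterministic service times. Then $\alpha_i=1$, $a_i=\beta_i+\dots+\beta_4$ and $\bar w=1/2$. Put $\theta_i:=\kappa(q_i-1)/q_i$, with $\kappa$ chosen so that $a\cdot\theta=1/2$, and let

$$\phi_i(x):=\frac{a_i\theta_i}{q_i}\left|\frac x{\theta_i}\right|^{q_i}.$$

Since $\phi_i'(\theta_i)=a_i$, conditions (C.1)–(C.4) hold with this $\theta$ and with $e_i=q_i-1$. Here $|V-a\cdot\eta|\le1$, so $\theta^\varepsilon=\theta+O(\varepsilon)$. We may therefore take $\delta_\varepsilon=O(\varepsilon)$ in Lemma 4.

*The linear dynamics.* Define

$$\Pi:=I-\frac{v\beta^T}{\beta\cdot v},\qquad L:=-\frac1\kappa(I-P^T)\Pi.$$

Then $Lv=0$. The recursion for $\omega$ shows that $\omega-v/\sigma$ is an eigenvector with eigenvalue $\sigma/\kappa$. Moreover,

$$\operatorname{tr}L=-\frac1\kappa\left(3+\frac{\beta\cdot P^Tv}{\beta\cdot v}\right)<0.$$

So the eigenvalues are $0$, $\pm\sigma/\kappa$ and a negative number, and $\exp(Lu)$ is bounded for $u\ge0$.

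Let $\ell$ be a left eigenvector for $\sigma/\kappa$. Then $\ell\cdot v=0$, and we claim that $\ell_1\ne0$. The eigenvector equation reads $(1+\sigma)\ell_j-\ell_{j+1}=b\beta_j$ for some scalar $b$, where $\ell_5:=0$. Summing gives $\ell_1+\sigma\sum_j\ell_j=b$. If $\ell_1=0$, then $\ell\cdot v=0$ gives $\sum_j\ell_j=0$. Hence $b=0$ and $\ell=0$, which is impossible.

Write $X(u):=\varepsilon\eta(U+u/\varepsilon)-\theta$ and $r:=\varepsilon\max_i\zeta_i(U)$. Let $\tau$ be the first time at which $|X|>\delta_0$. The next lemma is proved in Appendix B.

**Lemma 9** *There are $C$ and $\delta_0\in(0,\min_i\theta_i)$ such that, for small $\varepsilon$ and $u\le\tau$, the quantity $\varepsilon\max_i\zeta_i(U+u/\varepsilon)$ is at most $C(r+\varepsilon)$. If also $u\ge Cr$, it is at most $C\varepsilon$.*

Let $B_i(u):=\varepsilon[A_i(U+u/\varepsilon)-A_i(U)]-u$. Let $M(u)$ be $\varepsilon$ times the centered number of arrivals in $(U,U+u/\varepsilon]$. Flow balance gives

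$$X(u)=X(0)+(M(u)-\varepsilon u)\mathbf 1_1-(I-P^T)B(u).$$

For $u\le\tau$ the server is busy, so $\beta\cdot B(u)=O(\varepsilon)$. Since $e_i(y_i-1)=q_iX_i/\kappa$, (10) gives

$$\frac1\kappa\int_0^uX-B(u)=v\,\varepsilon\Delta m+v\,\varepsilon\Delta\zeta+\text{error},$$

where the error has total variation $O(\varepsilon(1+u))$. Apply $\Pi$, which removes the term in $\Delta m$, and substitute into the flow balance. For $r\le1$, $h\le1$ and $u\le\min\{\tau,h/\varepsilon\}$, we obtain

$$X(u)=X(0)+\int_0^uLX+M(u)\mathbf 1_1+E_1(u)+E_2(u).$$

Here $E_1$ has supremum and total variation $O(r+\varepsilon+h)$. By Lemma 9, $E_2$ has supremum and $L^1$ norm $O(r+\varepsilon+h)$. Variation of constants yields

$$X(u)=\exp(Lu)X(0)+\int_0^u\exp(L(u-t))\mathbf 1_1\,dM(t)+O(r+\varepsilon+h).\tag{15}$$

*The contradiction.* Suppose that $y(U)\Rightarrow\Psi$ along some sequence. When all coordinates of $\Psi$ are positive, $\theta\Psi-\theta=\kappa zv$. So the limit law of $X(0)$, restricted to $\{|X|\le\delta_0\}$, is carried by the line $\mathbf Rv$. On this line $\ell\cdot X=0$.

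This law also charges every neighborhood of $0$. To see this, put $w:=\max_kw_k<1$ and run $W$ backward from a value near $1$. With positive probability it builds an arbitrarily large surplus $\int(W-w)$ and returns to $1$, without falling below $w$. By the ergodic theorem, the largest subsequent deficit is finite. Hence $W_*\ge w$ with positive probability.

Fix $\delta<\delta_0$. A fluid limit with $|x(0)-\theta|\le\delta$ stays on $\theta+\mathbf Rv$ for a while. It is then constant, because $a\cdot x$ is constant. If $\bar\zeta(0)\ne0$, Lemmas 5 and 3 would make some $a^S\cdot x$ strictly decreasing. Thus $r\to0$ and $\ell\cdot X(0)\to0$ in probability on the event $\{|X(0)|\le\delta\}$, whose probability is bounded away from zero.

The martingale $M$ is independent of the past at $U$ and has variance $(1-\varepsilon)\varepsilon u$. The supremum over $u\le h/\varepsilon$ of the stochastic integral in (15) is $O(\sqrt h)$ in $L^2$. This follows from Doob's inequality for the three neutral modes, and from integration by parts for the stable one. Choose $\delta$ and $h$ small. Then (15) shows that, given $|X(0)|\le\delta$, we have $\tau>h/\varepsilon$ with probability at least $3/4-o(1)$. On that event,

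$$|\ell\cdot X(h/\varepsilon)|\ge|\ell_1|\left|\int_0^{h/\varepsilon}\exp(-\sigma t/\kappa)\,dM(t)\right|-Ch-o(1)$$

in probability. The integral converges to a rotation-invariant complex Gaussian variable of variance $h$. For small $h$, the right side therefore exceeds $h$ with conditional probability at least $3/4-o(1)$.

So $X(h/\varepsilon)$ lies in the closed set $\{|X|\le\delta_0,\ |\ell\cdot X|\ge h\}$ with probability bounded away from zero. But $X(h/\varepsilon)$ has the same limit law as $X(0)$, and that law gives this set no mass. This contradiction proves the first assertion.

If $y^\circ$ were a function of $W$, Theorem 2(a) would give $y^\circ=\Psi$. The second assertion follows. □

## APPENDIX

## A Proof of Lemma 5

Take finite vectors $\zeta^n\to\zeta$ with minimum zero, and Klimov orders for $a\zeta^n$. Pass to a subsequence on which the order is a fixed $i_1,\dots,i_N$. In (3) we have $\nu_N^n=\min_i\zeta_i^n=0$. With $b:=\min_i\beta_i/a_i$, it follows that

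$$b\sum_{l\ge k}\nu_l^n\le\zeta_{i_k}^n\le\sum_{l\ge k}\nu_l^n.$$

Hence, if $i_k\notin H$, then $\nu_l^n$ and $\zeta_{i_l}^n$ are bounded for all $l\ge k$. So $H$ is an initial segment. Along a further subsequence, the weights $\nu_l^n$ with $l>|H|$ converge. Discarding zero limits gives a representation of the required form, and its sets are initial segments of the order.

This representation is determined by $\zeta$. Its largest set must be $S=H\cup\{i\notin H:\zeta_i>0\}$. The weight of $S$ must be $\min_{i\in S\setminus H}a_i\zeta_i/a_i^S$, because some element of $S\setminus H$ belongs to no smaller set of the chain. Subtracting this term and repeating determines the rest.

Thus every such sequence of orders has a subsequence in which $H$ and the sets of this one chain are initial segments. This proves the last assertion. □

## B Proof of Lemma 9

Work in the original time scale and write $\|\zeta\|:=\max_i\zeta_i$. Before $\tau$ all nodes are occupied. By (1) and (3), each service therefore goes to a node that maximizes

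$$g_i:=\frac{a_iZ_i-a_{i+1}Z_{i+1}}{\beta_i},\qquad a_5:=0.$$

By (10), $\|\zeta\|$ changes by at most $C(1+\Delta t)$ over any interval before $\tau$. It is enough to find $C_0$, $K$ and $\delta_0$ with the following property for small $\varepsilon$: if $\|\zeta(t)\|=R\ge K$ and $|X|\le\delta_0$ throughout $[t,t+C_0R]$, then $\|\zeta(t+C_0R)\|\le R/2$. Iterating this brings $\|\zeta\|$ below $K$ within time $2C_0\|\zeta(U)\|$, and keeps it bounded afterwards.

Suppose the property fails for a given $C_0$. Take counterexamples with $\delta_0\to0$, $\varepsilon\to0$ and $R\to\infty$. Subtract the initial minimum from $Z$, and divide time, $Z$ and the increments of $A$ by $R$. By (10), a subsequence converges to a Lipschitz path on $[0,C_0]$ satisfying

$$Z_i'=q_i(1-A_i'),\qquad\beta\cdot A'=1,\qquad A_i'=0\ \text{ unless }g_i=g^*:=\max_jg_j.$$

Its spread $\max_iZ_i-\min_iZ_i$ is $1$ at time $0$ and at least $1/2$ at time $C_0$.

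The sum $\sum_i\beta_iZ_i/q_i$ is constant, and we shift $Z$ to make it zero. Each $Z_i$ is a weighted average of $g_i,\dots,g_4$. So $g^*$ is bounded above and below by fixed positive multiples of the spread.

At a.e. time with positive spread, some $g_j$ is not maximal. Every such $j$ has $Z_j'=q_j$. Every other index $i$ has $a_iZ_i'=a_{i+1}Z_{i+1}'+\beta_i(g^*)'$. Downward induction gives $Z_i'\ge\min\{(g^*)',0\}$ for all $i$.

Since $\sum_i\beta_iZ_i'/q_i=0$, this forces $(g^*)'\le-c$ for a constant $c>0$ that depends only on the network. The spread therefore vanishes after a time that does not depend on $C_0$. Choosing $C_0$ larger than that time gives a contradiction. □
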